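# No Continuous Prior Stabilises the Bayesian Bellman Operator Beyond One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free Bayesian reinforcement learning (RL) replaces the Bellman operator with the posterior mean of a regression on bootstrapped targets. We ask whether some prior makes this Bayesian Bellman operator converge on every dataset and at every discount factor, as the true operator does. On an interval, such a prior exists. We prove that in two or more dimensions, no square-integrable prior on continuous functions has this property if its support contains three suitable affine functions. The prior is otherwise arbitrary, inference is exact, and the target may lag by any amount. For bounded priors, the Bayesian Bellman equation itself loses uniqueness. In three or more dimensions, a finite Fisher information condition gives instability at every discount $\gamma>0$ with $O(\gamma^{-2})$ transitions, and this order is sharp.

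## 1 Introduction

Dynamic programming works because the Bellman operator is a contraction. Model-based Bayesian RL keeps this property, since the posterior mean of a policy's Bellman operator is the Bellman operator of the mean environment. Model-free Bayesian RL instead regresses on bootstrapped targets. Fellows, Hartikainen and Whiteson [1] showed that this infers a posterior over Bellman operators, and called its mean the *Bayesian Bellman operator* (BBO). They proved consistency for each fixed $Q$-function. They also proved that learning with lagged targets converges, assuming that its limiting dynamics have a stable attractor.

One might hope to obtain this stability from the prior. Regression methods that make bootstrapping converge on every dataset exist in every dimension [2], and the space of non-Gaussian, nonparametric priors is vast. A prior with the same guarantee would give both Bayesian uncertainty estimates and unconditional off-policy convergence.

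We show that no expressive prior on continuous functions gives this guarantee beyond one dimension. The cause is posterior averaging. Least squares over Lipschitz functions is stable in every dimension, yet on the square every square-integrable prior whose support is that class is unstable.

## 2 Bayesian Reinforcement Learning

### 2.1 Preliminaries

Let $\mathcal X$ be a compact metric space of state-action pairs. A *dataset* is a finite list of transitions $(x_i,r_i,x_i')_{i\le N}$. Each successor $x_i'$ lies in $\mathcal X$ or is a terminal state, where every $Q$-function is zero. The list $x=(x_1,\dots,x_N)$, which may contain repeats, is the *design*.

We use the Gaussian likelihood of [1, Section 3.2] with an arbitrary prior. A random function $F\sim\Pi$ models the image of $Q$ under the Bellman operator. Labels are modelled as $y_i=F(x_i)+\eta_i$, with independent $\eta_i\sim\mathcal N(0,\sigma^2)$ and fixed $\sigma>0$. Writing $m(z;y)=\mathbb E[F(z)\mid y]$, the BBO is
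$$\mathcal B^\star[Q](z)=m\big(z;(r_i+\gamma Q(x_i'))_{i\le N}\big).$$
We study the iteration
$$Q_{t+1}=Q_t+\beta_t\big(\mathcal B^\star[Q_t]-Q_t\big),\qquad \beta_t\in(0,1],\quad\textstyle\sum_t\beta_t=\infty.\tag{1}$$
Taking $\beta_t=1$ gives fitted iteration. Small $\beta_t$ gives the function-space counterpart of the lagged target update in [1], with exact inference on the fast timescale.

**Definition 1.** A prior is *$\gamma$-stable on a dataset* if (1) converges pointwise to the same limit from every continuous $Q_0$. It is *$\gamma$-stable* if this holds on every dataset.

### 2.2 Theoretical Issues with Existing Approaches

The classical counterexamples [3, 4] defeat particular function approximators, so they do not exclude a better one. Consistency for each fixed $Q$ does not control how $\mathcal B^\star[Q]$ varies with $Q$. This leaves three questions:

1. Is any expressive prior $\gamma$-stable for all $\gamma<1$?
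2. If not, what must be given up?
3. Does a small discount factor restore stability?

**Contribution:** Theorem 1 answers Question 1 for priors on continuous functions. Proposition 1 answers Question 2. Proposition 2 and Theorem 2 answer Question 3 negatively for two broad classes of priors.

## 3 Instability of Bayesian Bellman Operators

*All proofs are in Appendix A.*

### 3.1 Arbitrary Priors

**Assumption 1 (Continuity).** $\Pi$ is a Borel probability measure on $C(\mathcal X)$ with $\mathbb E\|F\|_\infty^2<\infty$.

We must exclude priors that ignore all but one coordinate.

**Assumption 2 (Two Dimensions).** There are $g_0,g_1,g_2$ in the support of $\Pi$, a closed square $U\subset(0,\infty)^2$ and $\kappa\in(0,1]$ with the following property. Every continuous $h:\mathcal X\to\mathbb R^2$ with $\|h_j-(g_j-g_0)\|_\infty\le2\kappa$ for $j=1,2$ takes every value in $U$.

Suppose $\mathcal X=[0,1]^d$ with $d\ge2$. By Brouwer's theorem, Assumption 2 holds if, for some $c>0$, the support contains $0$, $z\mapsto cz_1$ and $z\mapsto cz_2$. It also holds for every prior of full support on a space of covering dimension at least two, because such a space has a map to the plane with a stable value [5, Chapter VI].

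**Theorem 1.** *Under Assumptions 1 and 2, there is $\gamma_0<1$ such that for every $\gamma\in(\gamma_0,1)$ some dataset has the following properties:*

*i) $\mathcal B^\star$ has a fixed point at which its derivative has a real eigenvalue greater than one;*

*ii) $\Pi$ is not $\gamma$-stable on the dataset, for any choice of stepsizes; and*

*iii) if $\|F\|_\infty$ is almost surely bounded by a constant, then $Q=\mathcal B^\star[Q]$ has at least two solutions.*

Part iii) does not refer to an algorithm. A gradient method may drive the Bayesian Bellman error to zero, but zero error no longer identifies a $Q$-function.

The proof studies the posterior covariance matrix $W$ at the design points. Stability for all $\gamma<1$ forces $I-W/\sigma^2$ to behave like a graph Laplacian. Suppose the points can be laid out on a planar grid so that both grid coordinates have bounded energy for this Laplacian. Then a constant fraction of the Fourier modes have low energy, which forces $\operatorname{tr}W\ge cN$. Continuity of $F$ gives $\operatorname{tr}W=o(N)$, a contradiction.

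The difficulty is to find the layout. For a non-Gaussian prior, $W$ depends on the labels, and we have no fixed function of bounded energy to start from. We therefore build the coordinates together with the data. Three posteriors are run side by side. Each new point is placed where the differences of their means equal the next grid point, and its three labels are drawn at a common quantile. A transport identity keeps the energy bounded however many points are added.

### 3.2 Stable Alternatives

**Proposition 1.** *In each case below, (1) converges to a unique fixed point on every dataset and for every $\gamma<1$.*

*i) One dimension: $\mathcal X=[0,1]$ and $F$ is Brownian motion with an independent standard normal initial value.*

*ii) Discontinuous functions: $\mathcal X=[0,1]^d$ and $F=\sum_{k\ge0}2^{-k}\sum_I\xi_I\mathbf 1_I$. Here $I$ ranges over the dyadic partition of level $k$, and the $\xi_I$ are independent standard normals.*

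*iii) Point estimates: $m$ is replaced by the least-squares fit over $L$-Lipschitz functions, with fitted values $q_i$ extended by $z\mapsto\min_i\{q_i+L\operatorname{dist}(z,x_i)\}$.*

These are instances of the classical nonexpansion argument [2]. They show that Theorem 1 needs each of dimension, continuity and posterior averaging. The prior in i) has full support, so we obtain the exact threshold.

**Corollary 1.1.** *A square-integrable prior of full support on $C([0,1]^d)$ that is $\gamma$-stable for every $\gamma<1$ exists if and only if $d=1$.*

## 4 Small Discount Factors

The threshold $\gamma_0$ in Theorem 1 depends on the prior. We now give two conditions under which it is zero. The first is elementary and applies to nonconvex model classes. Write $f_x=(f(x_i))_{i\le N}$ for any function $f$.

**Proposition 2.** *Under Assumption 1, suppose the support of $F_x$ is not convex for some design $x$. Then for every $\gamma\in(0,1)$, some dataset satisfies i)–iii) of Theorem 1.*

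For the second condition, call $f\in C(\mathcal X)$ a *regular direction* if there is $J_f\in L^2(\Pi)$ with
$$\mathbb E[J_f\,\varphi(F_x)]=\mathbb E[f_x\cdot\nabla\varphi(F_x)]\tag{2}$$
for every design and every bounded smooth $\varphi$ with bounded gradient. This says that $\Pi$ has finite Fisher information under translation by $f$. Regular directions form a vector space.

**Assumption 3 (Regular Directions).** There are regular directions $f_0>0,f_1,f_2,f_3$ such that the image of $(f_1,f_2,f_3)/f_0$ has nonempty interior in $\mathbb R^3$.

On $[0,1]^d$ with $d\ge3$, any prior satisfies Assumption 3 once we add an independent affine function with i.i.d. Gaussian coefficients of any positive variance. This covers Bayesian networks of any width or depth with such a skip connection. Assumption 3 also covers random series in a system with dense span, when the coefficients are independent with finite Fisher information. Laplace series are an example.

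**Theorem 2.** *Under Assumptions 1 and 3, there is $C=C(\Pi,\sigma)$ such that for every $\gamma\in(0,1)$ and $N\ge C/\gamma^2$, some dataset of $N$ transitions satisfies i)–iii) of Theorem 1. The order is sharp: a Gaussian prior with pointwise variance at most $v$ is $\gamma$-stable on all datasets with $N<4\sigma^2/(v\gamma^2)$.*

Apart from a bounded number of points, the unstable design lies in a thin slab. The slab reveals the average slope of $F$ across it, and the posterior must extrapolate that slope.

## 5 Related Work

Gordon [2] proved convergence for nonexpansive regression methods. Zhang et al. [6] stabilise linear off-policy learning with target networks and a sufficiently large ridge penalty. Gallici et al. [7] stabilise wide LayerNorm networks with a penalty of order $\gamma^2$. These penalties are added to an averaged loss, so they correspond to priors whose strength grows with $N$. Manek and Kolter [8] exhibit failures of regularised temporal difference learning. Lin et al. [9, Appendix D.4] give a finite example in which a critic-dependent posterior has several fixed points. Such examples choose the model, whereas Theorem 1 holds for every prior meeting its assumptions.

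For Gaussian priors the posterior mean is affine in the labels, and stability is a question about Lebesgue constants. Song et al. [10] found one-dimensional kernels with Lebesgue constant one and asked for others. Lin et al. [11] excluded particular multivariate kernels. Our results concern posterior means that may be nonlinear, and we know of no earlier impossibility theorem for arbitrary priors.

The Fourier count in our proof follows the idea behind the Mermin–Wagner theorem [12], whose extensions to hard constraints use configuration-dependent shifts [13]. The quantile coupling is Knothe's, as used in transport inequalities by Talagrand [14] and Bobkov and Ledoux [15]. Controlling its deficit through a Cheeger inequality appears in Cordero-Erausquin [16]. The new ingredient is to let the coupled posteriors choose the design.

## 6 Conclusion

Beyond one dimension, an expressive prior on continuous functions cannot give the BBO the convergence guarantee of dynamic programming. This is compatible with [1], whose consistency theorem fixes $Q$ and whose convergence theorem assumes a stable attractor.

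Our results concern worst-case datasets and the Gaussian likelihood. We have not proved that $\gamma_0=0$ under Assumptions 1 and 2 alone, and that remains open.

## A Proofs

### A.1 Preliminaries for Theorem 1

Rescale $F$, $Q$ and the rewards so that $\sigma=1$. This preserves the assumptions, after decreasing $\kappa$ if necessary. For a design $x$, define
$$\Psi(y)=-\log\mathbb E\big[(2\pi)^{-N/2}e^{-|y-F_x|^2/2}\big],\qquad W(y)=\operatorname{Cov}(F_x\mid y),$$
and let $m_x(y)=\mathbb E[F_x\mid y]$. These functions are real analytic. Differentiating under the expectation gives Tweedie's identities:
$$\nabla\Psi=y-m_x,\qquad \nabla m_x=W,\qquad\nabla^2\Psi=I-W.\tag{3}$$
We write $W_{ij}^\pm$ for the positive and negative parts of $W_{ij}$.

We use four standard facts.

- **(F1)** Weak limits of log-concave probability measures on $\mathbb R^N$ are log-concave. Each such measure has a log-concave density on an affine subspace [17].
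- **(F2)** Marginals of log-concave functions are log-concave (Prékopa; see [18]).
- **(F3)** If $\mu$ is log-concave, every 1-Lipschitz function has variance at most one under the probability measure proportional to $e^{-|y-f|^2/2}\mu(df)$ [18].
- **(F4)** If a real variable $Y$ has a log-concave density and variance at most two, then $\operatorname{Var}g(Y)\le C\,\mathbb Eg'(Y)^2$ and $\mathbb E|g(Y)-\mathbb Eg(Y)|\le C\,\mathbb E|g'(Y)|$. Here $g$ is locally Lipschitz and $C$ is universal [19].

**Lemma 1 (Instability Criteria).** *Suppose that for some design and labels $y$, either (a) $\gamma\sum_jW_{lj}^+(y)>1$ for some $l$, or (b) $\gamma W(y)$ has an eigenvalue greater than one. Then some dataset with this design satisfies i)–iii) of Theorem 1.*

*Proof.* Let $Q^*=m(\cdot;y)$. Once the successors are chosen, set $r_j=y_j-\gamma Q^*(x_j')$. Then $Q^*$ is a fixed point, so for ii) it suffices to find a start from which (1) does not converge to $Q^*$.

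(a) Set $x_j'=x_l$ if $W_{lj}>0$, and terminate otherwise. Then $\mathcal B^\star[Q]$ depends only on $q=Q(x_l)$. Write its value at $x_l$ as $h(q)$, and put $q^*=Q^*(x_l)$. By (3), $h'(q^*)=\gamma\sum_jW_{lj}^+>1$, which proves i).

There is a neighbourhood of $q^*$ in which no update $q\mapsto q+\beta_t(h(q)-q)$ decreases $|q-q^*|$. Convergence to $q^*$ therefore requires hitting it exactly. Each update is analytic and nonconstant, so it has countable fibres. Only countably many starts ever hit $q^*$, which proves ii).

If $F$ is bounded, $h(q)-q$ is positive just above $q^*$ and negative for large $q$. It therefore has another zero, which proves iii).

(b) Set $x_j'=x_j$. The vector $q=Q_x$ is mapped to $m_x(r+\gamma q)$. At $q^*=Q^*_x$ this map has derivative $\gamma W(y)$. The unstable eigenvector lies in the range of $W$, so it agrees on repeated points and extends to a continuous function. This proves i).

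Put $\ell(y)=|y|^2/2-\Psi(y)$ and $\Phi(q)=|q|^2/2-\gamma^{-1}\ell(r+\gamma q)$. Then (1) is gradient descent on $\Phi$ with stepsizes $\beta_t\le1$. Since $\nabla^2\Phi=I-\gamma W\preceq I$, no step increases $\Phi$. A small move along the unstable eigenvector gives a start with $\Phi(q_0)<\Phi(q^*)$, which proves ii).

If $F$ is bounded, $\ell$ is Lipschitz and $\Phi$ attains its minimum. A minimiser is a fixed point different from $q^*$, which proves iii). ∎

**Lemma 2 (Quantile Coupling).** *Let $e^{-\psi}$ and $e^{-\tilde\psi}$ be convolutions of finite-variance laws on $\mathbb R$ with $\mathcal N(0,1)$. Suppose $e^{-\psi}$ is log-concave with variance at most two. Let $T$ be the increasing map carrying $e^{-\psi}$ to $e^{-\tilde\psi}$. For $Y\sim e^{-\psi}$, put*
$$u=T(Y)-Y,\qquad R=\mathbb E[T'(Y)-1-\log T'(Y)]\ge0.$$
*Then*
$$\mathbb E\big[\tilde\psi(T(Y))-\psi(Y)-\psi'(Y)u\big]=-R.\tag{4}$$
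*Moreover $u-\mathbb Eu=\alpha+\bar\alpha$, where $\mathbb E\alpha^2+\mathbb E|\bar\alpha|\le C_0R$ for a universal constant $C_0$.*

*Proof.* Change of variables gives $\tilde\psi\circ T-\psi=\log T'$. Both densities have finite entropy, so this is integrable.

By (3), $\psi'(Y)$ is the conditional mean of the noise, and is therefore square-integrable. So are $Y$ and $T(Y)$. Integration by parts gives $\mathbb E[\psi'(Y)T(Y)]=\mathbb ET'(Y)$ and $\mathbb E[\psi'(Y)Y]=1$. The boundary terms are integrable functions, so they vanish along suitable sequences. This proves (4).

For the last claim, split $T'-1$ into its parts on $\{T'\le2\}$ and $\{T'>2\}$. Let $\alpha$ and $\bar\alpha$ be their antiderivatives, evaluated at $Y$ and centred. The function $s-\log(1+s)$ is at least $s^2/4$ on $(-1,1]$ and at least $s/4$ on $(1,\infty)$. Apply the first inequality of (F4) to $\alpha$ and the second to $\bar\alpha$. ∎

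### A.2 Proof of Theorem 1

Define the Bregman divergence
$$D(y',y)=\Psi(y')-\Psi(y)-\nabla\Psi(y)\cdot(y'-y).$$
For $v_1,\dots,v_N\in U$, let $v^1,v^2\in\mathbb R^N$ list their first and second coordinates.

**Lemma 3 (Planar Designs).** *Let Assumptions 1 and 2 hold, and suppose $W\preceq I$ for all designs and labels. There are constants $K$ and $n_0$ such that every $\varepsilon>0$ admits a finite partition of $\mathcal X$ with the following property. For all $N>n_0$ and $v_1,\dots,v_N\in U$, there are a design of size $N$ and label vectors $y^0,y^1,y^2$ with*
$$D(y^j,y^0)\le K,\qquad|y^j-y^0-v^j|\le K\qquad(j=1,2),\tag{5}$$
$$\Pi(\mathcal K\mid y^j)\ge\tfrac12\qquad(j=0,1,2).\tag{6}$$
*Here $\mathcal K$ is the set of functions that oscillate by at most $\varepsilon$ on each cell.*

*Proof.* **Initial data.** Observe a sequence that visits each point of a countable dense set infinitely often. By the law of large numbers and continuity, its labels determine $F$. Martingale convergence then gives
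$$\mathbb E\big[\|F-g_j\|_\infty^2\mid y_1,\dots,y_n\big]\to\|F-g_j\|_\infty^2\quad\text{almost surely}.$$
Since $g_j$ is in the support, the limit is below $\kappa^2/30$ with positive probability. We can therefore fix a common design of size $n_0$ and labels $y^0,y^1,y^2$ for which the three conditional expectations are at most $\kappa^2/30$. These choices do not depend on $\varepsilon$ or $N$.

Every $F$ is uniformly continuous. Choose the partition fine enough that each of the three initial posteriors gives $\mathcal K^c$ mass at most $1/60$.

**Adding points.** Let $\Pi_n^j$ be the posterior given the first $n$ labels of $y^j$, and let $m_n^j$ be its mean. Put
$$M_n^j=\int\|F-g_j\|_\infty^2\,d\Pi_n^j.$$
Let $\tau$ be the first $n\ge n_0$ at which $n=N$ or $\max_jM_n^j>\kappa^2$.

For $n_0\le n<\tau$, Jensen's inequality gives $\|m_n^j-g_j\|_\infty\le\kappa$. The means are continuous, so Assumption 2 provides a point $x_{n+1}$ with
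$$\big(m_n^1-m_n^0,\;m_n^2-m_n^0\big)(x_{n+1})=v_{n+1}.\tag{7}$$
The solution set is compact, and the Kuratowski–Ryll-Nardzewski theorem allows a measurable choice.

Draw one fresh uniform variable. For each $j$, let $y_{n+1}^j$ be the corresponding quantile of the predictive law of $\Pi_n^j$ at $x_{n+1}$. Each label then has its own predictive law given the joint past. Hence every integral against $\Pi_n^j$ of an integrable function is a martingale up to time $\tau$. By Doob's inequality,
$$\mathbb P(\tau<N)\le\tfrac1{10},\qquad\mathbb P\big(\max_j\Pi_\tau^j(\mathcal K^c)>\tfrac12\big)\le\tfrac1{10}.\tag{8}$$

**Bounding the divergence.** Fix $j\in\{1,2\}$ and put $u_i=y_i^j-y_i^0$. By (3), the divergence on the first $n$ points is
$$D_n=\Psi_n(y^j)-\Psi_n(y^0)-\sum_{i\le n}\big(y_i^0-m_n^0(x_i)\big)u_i.$$
It is nonnegative, because $W\preceq I$ makes $\Psi_n$ convex.

Condition on the past at a time $n<\tau$. Let $e^{-\psi}$ and $e^{-\tilde\psi}$ be the predictive densities of $y_{n+1}^0$ and $y_{n+1}^j$. The first is log-concave because $\Psi_{n+1}$ is convex. Its variance is at most $1+M_n^0\le2$. The increment $D_{n+1}-D_n$ has three parts:

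- The two $\Psi$ terms change by $\tilde\psi(y^j_{n+1})-\psi(y^0_{n+1})$.
- The old terms of the sum have increments of mean zero, by the martingale property of $m^0_n$.
- The new term of the sum is $\psi'(y_{n+1}^0)u_{n+1}$, by (3).

Lemma 2 therefore gives
$$\mathbb E[D_{n+1}\mid\text{past}]=D_n-R_{n+1}.$$
All these quantities are nonnegative, so summing gives
$$\mathbb ED_\tau+\mathbb E\sum_{n_0<i\le\tau}R_i=D_{n_0}.$$

By (7), the conditional mean of $u_i$ is $v_i^j$ for $n_0<i\le\tau$. Lemma 2 thus also gives $u_i-v_i^j=\alpha_i+\bar\alpha_i$, with
$$\mathbb E\Big[D_\tau+\sum_{n_0<i\le\tau}(\alpha_i^2+|\bar\alpha_i|)\Big]\le(1+C_0)D_{n_0}.$$
By Markov's inequality, with probability at least $9/10$ the bracket is bounded for both $j$ by a constant depending only on the initial data. By (8), some outcome has these bounds together with $\tau=N$ and (6).

For this outcome, the last $N-n_0$ coordinates of $u-v^j$ have Euclidean norm at most $(\sum\alpha_i^2)^{1/2}+\sum|\bar\alpha_i|$. The first $n_0$ coordinates are bounded in terms of the initial data and $U$. This proves (5). ∎

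*Proof of Theorem 1.* By Lemma 1, it suffices to derive a contradiction from the hypothesis that, for all designs and labels,
$$W\preceq I,\qquad\sum_jW_{ij}^+\le1\ \text{ for every }i.\tag{9}$$
Indeed, if an eigenvalue or a positive row sum equals $G>1$, we can take $\gamma_0=1/G$.

Let $N=n^2$. Shrinking $U$ if necessary, write $U=v_0+[0,b]^2$. Let $k_1,\dots,k_N$ enumerate $\{0,\dots,n-1\}^2$, and set $v_i=v_0+bk_i/n$. Apply Lemma 3 and put $u^j=y^j-y^0$. The constants $K,K_1,K_2$ below do not depend on $n$ or $\varepsilon$.

**Step 1: labels at which both coordinates have bounded energy.** On the triangle $t_1,t_2\ge0$, $t_1+t_2\le1$, define
$$y(t)=y^0+t_1u^1+t_2u^2,\qquad B(t)=D(y(t),y^0).$$
Convexity and (5) give $0\le B\le K$. Fix a smooth probability density $\chi$ compactly supported inside the triangle. Then
$$\int\chi\,\Delta B=\int B\,\Delta\chi\le K\|\Delta\chi\|_1.$$
Hence $\Delta B(t)\le K\|\Delta\chi\|_1$ at some $t$.

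Fix $y=y(t)$ and $W=W(y)$, and define $\mathcal E(g)=g^*(I-W)g$ for $g\in\mathbb C^N$. By (3), $\Delta B(t)=\mathcal E(u^1)+\mathcal E(u^2)$. Since $0\le\mathcal E(g)\le|g|^2$, the second bound in (5) gives
$$\mathcal E(v^1)+\mathcal E(v^2)\le2K\|\Delta\chi\|_1+4K^2=:K_1.\tag{10}$$

**Step 2: the posterior variance is large.** Put $\lambda_i=1-\sum_jW^+_{ij}$, which is nonnegative by (9). Symmetry of $W$ gives
$$\mathcal E(g)=\sum_i\lambda_i|g_i|^2+\frac12\sum_{i,j}W_{ij}^+|g_i-g_j|^2+\sum_{i,j}W_{ij}^-\,\bar g_ig_j.\tag{11}$$
The entries of $v^1$ and $v^2$ are at least some $a>0$ depending only on $U$. All three terms of (11) are therefore nonnegative for these vectors, and (10) implies
$$\sum_i\lambda_i+\sum_{i,j}W_{ij}^-\le K_1/a^2,\qquad\sum_{i,j}W_{ij}^+|v_i-v_j|^2\le2K_1.\tag{12}$$

For $1\le L\le n$ and $\xi\in\{0,\dots,L-1\}^2$, set $g_i^\xi=\exp(2\pi\sqrt{-1}\,\xi\cdot k_i/n)$. The vectors $g^\xi/\sqrt N$ are orthonormal, and
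$$|g_i^\xi-g_j^\xi|\le2\pi|\xi|\,|v_i-v_j|/b.$$
By (11) and (12), $\mathcal E(g^\xi)\le K_2L^2$ for a constant $K_2\ge1$. Since $W\succeq0$,
$$\operatorname{tr}W\ge\frac1N\sum_\xi(g^\xi)^*Wg^\xi\ge L^2\big(1-K_2L^2/N\big).$$
Taking $L=\lfloor n/\sqrt{2K_2}\rfloor$ gives, for large $n$,
$$\operatorname{tr}W\ge N/(8K_2).\tag{13}$$

**Step 3: the posterior variance is small.** We first show that the law of $F_x$ is log-concave. Repeat every design point $s$ times, with equal labels on the copies. By (9), the function $y\mapsto\mathbb Ee^{-s|y-F_x|^2/2}$ is log-concave. It is proportional to the density of $F_x$ plus Gaussian noise of variance $1/s$. Let $s\to\infty$ and apply (F1).

Let the partition have $k$ cells. Let $P$ be the orthogonal projection onto vectors that are constant on the design points of each cell. Define
$$G(f)=|(I-P)f|,\qquad A=\{G(F_x)\le\varepsilon\sqrt N\}.$$
The event $A$ contains $\mathcal K$, so (6) gives $\Pi(A\mid y^j)\ge1/2$.

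The function $G$ is convex. By (F2), the function $y\mapsto e^{-\Psi(y)}\Pi(A\mid y)$ is therefore log-concave. With $t_0=1-t_1-t_2$,
$$\Pi(A\mid y)\ge\frac12\exp\Big(\Psi(y)-\sum_{j=0}^2t_j\Psi(y^j)\Big)\ge\frac12e^{-K}.$$
The last inequality holds because the exponent equals $B(t)-t_1D(y^1,y^0)-t_2D(y^2,y^0)$.

By (F3), $\operatorname{Var}(G(F_x)\mid y)\le1$. Chebyshev's inequality then gives $\mathbb E[G(F_x)\mid y]\le\varepsilon\sqrt N+\sqrt{2e^K}$. Using $W\preceq I$,
$$\operatorname{tr}W\le\operatorname{tr}(PW)+\mathbb E[G(F_x)^2\mid y]\le k+1+4e^K+2\varepsilon^2N.\tag{14}$$

Choose $\varepsilon^2=1/(32K_2)$, which fixes $k$. Then (13) and (14) contradict each other as $n\to\infty$. ∎

### A.3 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* It suffices to show that the regression is nonexpansive in the supremum norm. Each step of (1) then contracts by the factor $1-\beta_t(1-\gamma)$.

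In i) and ii), the posterior mean is the unique minimiser of $|y-g_x|^2/\sigma^2+\|g\|_{\mathcal H}^2$, where $\mathcal H$ is the Cameron–Martin space. In i), $\|g\|^2_{\mathcal H}=g(0)^2+\int(g')^2$. In ii), it is the minimum of
$$g_{\rm root}^2+\sum_{I\ne\rm root}4^{\operatorname{level}(I)}\big(g_I-g_{\operatorname{parent}(I)}\big)^2$$
over values on the cubes that converge to $g$ along nested cubes. Clipping to $[-\|y\|_\infty,\|y\|_\infty]$ increases neither the loss nor the norm. Hence $\|m(\cdot;y)\|_\infty\le\|y\|_\infty$, and linearity gives nonexpansiveness.

In iii), the feasible fitted vectors form a closed convex set that is closed under coordinatewise maxima, minima and addition of constants. Let $y\le y'$ have fits $q,q'$. Replacing these by $q\wedge q'$ and $q\vee q'$ does not increase the sum of the two losses, so uniqueness gives $q\le q'$. The fit is thus monotone and commutes with adding constants, which makes it nonexpansive. The stated extension is also nonexpansive. ∎

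*Proof of Proposition 2.* Suppose criterion (b) of Lemma 1 fails for all designs and labels. Apply this to $s$ copies of $x$. It shows that
$$\ell_s(y)=\tfrac12|y|^2+s^{-1}\log\mathbb Ee^{-s|y-F_x|^2/2}$$
satisfies $0\preceq\nabla^2\ell_s\preceq I/\gamma$.

As $s\to\infty$, $\ell_s(y)$ converges to $\ell_\infty(y)=\max_f(y\cdot f-|f|^2/2)$, where $f$ ranges over the support of $F_x$. Both $\ell_\infty$ and $|y|^2/(2\gamma)-\ell_\infty$ are convex, so $\ell_\infty$ is differentiable. Every point of the support nearest to $y$ is a subgradient at $y$. Nearest points are therefore unique. By the Bunt–Motzkin theorem, a closed set with unique nearest points is convex, which is a contradiction. ∎

### A.4 Proof of Theorem 2

We verify criterion (a) of Lemma 1. Constants may depend on $\Pi$ but not on $n$.

After taking linear combinations and rescaling, we may assume that $1\le f_0\le M$ and that the image in Assumption 3 contains the closed unit ball $O$. Choose a Borel right inverse $\iota:O\to\mathcal X$, so that $f_j(\iota(u))=u_jf_0(\iota(u))$ for $j=1,2,3$. Let $n$ be large and put $\delta=n^{-1/2}$.

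**Step 1: choosing a slab.** Put $V(u)=F(\iota(u))/f_0(\iota(u))$ on $O$, and $V=0$ elsewhere. With $h(s)=\operatorname{sign}(s)\mathbf 1\{|s|\le1\}$, define
$$A(\theta,t)=\delta^{-1}\int V(u)\,h\Big(\frac{\theta\cdot u-t}{\delta}\Big)\,du,\qquad\theta\in S^2,\ t\in\mathbb R.$$
Its Fourier transform in $t$ has modulus $|\hat V(\rho\theta)|\,|\hat h(\delta\rho)|$, and $|\hat h(s)|\le|s|$. Plancherel's theorem and polar coordinates give the usual smoothing estimate for the Radon transform:
$$\int_{S^2}\int_{\mathbb R}A(\theta,t)^2\,dt\,d\theta\le C\delta^2\int V^2.$$
Taking expectations, we can choose $\theta$ and $|t|\le1/2$ with $\mathbb EA(\theta,t)^2\le C\delta^2$. Let $f=\sum_{j=1}^3\theta_jf_j-tf_0$.

Draw $u_1,\dots,u_n$ independently and uniformly from the slab $\{u\in O:|\theta\cdot u-t|\le\delta\}$, whose volume is at least $c\delta$. Put $x_i=\iota(u_i)$ and $Y_i=F(x_i)+\eta_i$, and define
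$$e_i=\frac{\operatorname{sign}(\theta\cdot u_i-t)}{f_0(x_i)},\qquad\bar Y=\frac1n\sum_{i\le n}e_iY_i.$$
Averaging also over the design,
$$\mathbb E\bar Y^2\le C\,\mathbb EA(\theta,t)^2+C/n\le C\delta^2.$$
Also, $n^{-1}\sum_i|\theta\cdot u_i-t|\ge\delta/4$ with probability tending to one. By Markov's inequality, we can fix a design with
$$\mathbb E\bar Y^2\le C\delta^2,\qquad\frac1n\sum_{i\le n}e_if(x_i)\ge\frac\delta4,\qquad|f(x_i)|\le\delta f_0(x_i).\tag{15}$$

**Step 2: the slab is informative.** Let $\zeta=\sum_{i\le n}f(x_i)\eta_i$ and $S_0=\mathbb E[\zeta\mid Y]$. By (15), $\|\zeta\|_2\le M$ and
$$\mathbb E[S_0\bar Y]=\mathbb E[\zeta\bar Y]\ge\delta/4.$$
Hence $\|S_0\|_2\ge c_1$ for a constant $c_1>0$.

For smooth compactly supported $\varphi$, (2) and Gaussian integration by parts give
$$\mathbb E[J_f\varphi(Y)]=\mathbb E[f_x\cdot\nabla\varphi(Y)]=\mathbb E[\zeta\varphi(Y)].$$
Thus $S_0=\mathbb E[J_f\mid Y]$.

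**Step 3: adding a fixed set of points.** As in Lemma 3, noisy observations along a suitable fixed sequence determine $F$. Apply martingale convergence and truncation to $J_{f_0},\dots,J_{f_3}$, and take linear combinations. This gives $k$ further points with labels $Z\in\mathbb R^k$, and a function $\phi$, such that
$$\|\phi(Z)-J_f\|_2\le c_1/2,\qquad|\phi|\le C.$$
The points and $C$ do not depend on $n$, and their noise is independent of the slab noise. It follows that
$$\mathbb E[S_0\phi(Z)]\ge\|S_0\|_2^2-\tfrac12c_1\|S_0\|_2\ge c_1^2/2.$$

Let $S=S(Y,Z)=\mathbb E[\zeta\mid Y,Z]$. Since $\zeta$ is independent of $Z$, we have $\mathbb E[S\phi(Z)]=0$. Therefore $\mathbb E|S-S_0|\ge c_2$ for a constant $c_2>0$. If $Z'$ is a conditionally independent copy of $Z$ given $Y$, Jensen's inequality gives
$$\mathbb E|S(Y,Z)-S(Y,Z')|\ge c_2.\tag{16}$$

**Step 4: a large derivative.** Let $\Omega\subset\mathbb R^k$ be a centred ball, and let $F_z$ list the values of $F$ at the added points. Consider the event
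$$Z,Z'\in\Omega\quad\text{and}\quad\mathbb P(F_z\in\Omega\mid Y)\ge\tfrac12.$$
Its complement has probability at most $2\mathbb P(Z\notin\Omega)+2\mathbb P(F_z\notin\Omega)$. Since $\|S\|_2\le M$, we can fix $\Omega$ so large that the complement contributes at most $c_2/2$ to (16).

When $\mathbb P(F_z\in\Omega\mid Y)\ge1/2$, the conditional density of $Z$ is bounded above and below on $\Omega$ by positive constants, because it is a Gaussian convolution. The $L^1$ Poincaré inequality on $\Omega$ therefore gives
$$\mathbb E|\nabla_ZS|\ge c_3>0.$$

Let $W$ be the posterior covariance on the full design of $N=n+k$ points. We have
$$S=\sum_{i\le n}f(x_i)\big(Y_i-m(x_i;Y,Z)\big).$$
By (3), its derivative in the label of an added point $x_l$ is $-\sum_{i\le n}f(x_i)W_{li}$. By (15), some such $l$ satisfies
$$\mathbb E\sum_{i\le N}|W_{li}|f_0(x_i)\ge c_4\sqrt n.\tag{17}$$

**Step 5: the sign.** Fix the full label vector $y$. Apply (2) in direction $f_0$ to $\varphi(q)=(q_l-m(x_l;y))e^{-|y-q|^2/2}$. This gives
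$$\sum_{i\le N}W_{li}f_0(x_i)=f_0(x_l)-\operatorname{Cov}\big(F(x_l),J_{f_0}\mid y\big).$$
By Cauchy–Schwarz, the expectation of the right side is at least $-C$. Adding this to (17),
$$2M\,\mathbb E\sum_iW_{li}^+\ge c_4\sqrt n-C.$$
For every large $N$, some label vector therefore has $\sum_iW_{li}^+\ge c_5\sqrt N$. Lemma 1 applies as soon as $\gamma c_5\sqrt N>1$.

**Sharpness.** Return to general $\sigma$, and consider a Gaussian prior. Let $\varphi_z$ be the feature vector of $z$ in its Cameron–Martin space, and let $\Lambda$ have columns $\varphi_{x_i}$. The posterior mean at $z$ weights the labels by
$$w=(\Lambda^*\Lambda+\sigma^2I)^{-1}\Lambda^*\varphi_z.$$
Every singular value $s$ satisfies $s/(s^2+\sigma^2)\le1/(2\sigma)$, and $\|\varphi_z\|^2\le v$. Hence $\|w\|_1\le\sqrt{Nv}/(2\sigma)$. So $\mathcal B^\star$ is a supremum-norm contraction whenever $N<4\sigma^2/(v\gamma^2)$. ∎
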